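# Reconstruction Limits of Anchored Profiles in Wide Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Output scoring predicts a mixed-precision network from configurations that change only a few tensors of a reference. Its local justification assumes that no ReLU changes state. We remove that assumption in the infinite-width limit of random residual networks with $G$ blocks, branch scale $G^{-1/2}$, and two equal-variance weight candidates per block with correlation $1-\epsilon$. For allocations changing at least half the blocks and each fixed $r$, the order-$r$ anchored formula has mean squared error of order $\epsilon^{3/2}G^{2r-3/2}$. It diverges with depth, and faster at higher order. With tanh or GELU, the error is $O(\epsilon^{r+1})$ at every depth. For $r\le G/8$, we determine the best error obtainable from the same ReLU measurements up to a logarithmic factor. At fixed precision, it stays away from zero for $r\le\sqrt{G/\log G}$ and vanishes when $r/\sqrt G\to\infty$. Finally, under squared loss, with the teacher as reference and exactly half the blocks quantized, scalar scoring selects the best allocation while output scoring is asymptotically worst. These results concern the random limit, not trained networks.

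## 1 Introduction

A quantized network can be evaluated with one tensor changed at a time, and the resulting output perturbations can be added. Mantis Discovery [1] uses this reconstruction to score precision allocations. It is the first member of a hierarchy: the order-$r$ anchored formula uses every configuration, or *profile*, that changes at most $r$ tensors of a reference. The local analysis in [1] requires all activations to keep their states. On average, only 0.12% of that study's test inputs meet the requirement at the low-bit endpoints.

We ask what order of profile determines the output once activations are allowed to flip. We study wide random residual networks, where outputs form a Gaussian process indexed by allocations. This separates the error of the anchored formula from the error that no use of its measurements can avoid. The quantization noise need not be small.

For ReLU networks with $G$ blocks, the required order is $\sqrt G$, up to a factor $\sqrt{\log G}$. At any fixed order, the anchored formula has unbounded error as depth grows, although the output it predicts has variance one. Neither effect occurs with tanh or GELU. Placement matters as well: at most $2G$ profiles away from the reference give bounded error of a smaller order in the noise than the perturbation itself. In a basic selection problem, the divergence reverses the ranking of scalar and output scoring.

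**Relation to prior work.** The anchored decomposition is standard [2], and Rahman [3] shows that its truncation error can greatly exceed that of the ANOVA decomposition. Theorem 1 of [1] constructs networks that hide their optimum from low-order profiles; it makes no claim about typical networks. Work on scalar quantization losses includes a local linearity theorem [4], pairwise measurements [5], a saturation model [6], and exhaustive interaction measurements on small lattices [7]. Recent analyses of interventions bound individual interactions by curvature or by powers of the residual scale [8, 9]. We know of no earlier lower bound for reconstruction from profiles of a random network, or of a depth law for the anchored error.

Several ingredients are established. These include the wide-network kernel recursion [10–12], its branching interpretation [13], the heavy spectral tail of ReLU [14], and stationary Gaussian priors for factorial designs [15]. A worst-case square-root threshold appears in approximate inclusion–exclusion [16], and our upper bound adapts the interpolation method of [17, 18]. Those results give no lower bound for the network's particular law, whose blocks are not exchangeable. We obtain one from analytic test functions of the kind used in population recovery [19] and Müntz approximation [20]. The alternative measurements use BCH codes [21], which SPEX [22] applies to feature interactions.

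## 2 Profiles of a wide network

Let $\xi$ be standard normal. Two odd maps $q_0,q_1$ give the reference and low-bit candidates for each weight. We assume
$$\mathbb E q_0(\xi)^2=\mathbb E q_1(\xi)^2=1,\qquad \mathbb E q_0(\xi)q_1(\xi)=1-\epsilon,\qquad 0<\epsilon\le1 .$$
Symmetric rounding grids satisfy these conditions after rescaling. Taking $q_0$ to be the identity makes the teacher the reference.

An allocation is the set $J\subseteq[G]=\{1,\dots,G\}$ of blocks using $q_1$, where $G\ge2$. For a unit input $x$ and width $n$, put $h_0=W_0x$ and
$$h_g=\sqrt{1-1/G}\;h_{g-1}+\frac{q_{\mathbf 1[g\in J]}(W_g)\,\sigma(h_{g-1})}{\sqrt{Gn}},\qquad z_J=\frac{v^\top h_G}{\sqrt n}.\tag{1}$$
All entries of $W_0,\dots,W_G,v$ are independent standard normals, and the quantizers act entrywise. The activation is Lipschitz with $\mathbb E\sigma(\xi)^2=1$. Unless stated otherwise, it is the ReLU $\sigma(u)=\sqrt2\max\{u,0\}$.

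Let $\kappa(\rho)=\mathbb E\sigma(\xi)\sigma(\xi')$ for standard normals with correlation $\rho$, and write $\oplus$ for symmetric difference. As $n\to\infty$, the outputs converge to a centered Gaussian process with $\mathbb Ez_Jz_{J'}=K_G(J\oplus J')$, where $K_0=1$ and
$$K_g(T)=\Bigl(1-\frac1G\Bigr)K_{g-1}(T)+\frac{1-\epsilon\mathbf 1[g\in T]}{G}\,\kappa\bigl(K_{g-1}(T)\bigr).\tag{2}$$
Every result below concerns this limit. The positive constants $c,C,G_0$ are absolute unless a dependence is indicated. We write $\asymp$ for equality up to such constants. The supplementary material contains all proofs.

### 2.1 Anchored and optimal reconstruction

The order-$r$ anchored formula is
$$S_r[z](J)=\sum_{T\subseteq J,\ |T|\le r}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}z_U .$$
Output scoring in [1] uses $r=1$. We compare two errors:
$$\mathcal A_r(J)=\mathbb E\bigl(z_J-S_r[z](J)\bigr)^2,\qquad 
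\mathcal E_r(J)=\inf_f\mathbb E\bigl(z_J-f((z_T)_{|T|\le r})\bigr)^2 .$$
The infimum is over all measurable rules. A rule knows $J$ and the law of the network, and observes the profiles exactly. It does not see weights or hidden states.

### 2.2 A branching representation

Mehler's formula gives $\kappa(\rho)=\sum_jp_j\rho^j$, where the squared Hermite coefficients $p_j$ form a probability distribution. Start one particle at the output and move it through blocks $G,\dots,1$. At each block, each particle independently branches with probability $1/G$. It is then replaced by $j$ children with probability $p_j$, and the children continue at the next block. Mark each branching event independently with probability $\epsilon/2$.

Let $X$ be the set of blocks carrying an odd number of marks, and put $\chi_T(X)=(-1)^{|T\cap X|}$. Conditioning on the first step gives (2), so $K_G(T)=\mathbb E\chi_T(X)$. Hence
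$$\mathbb E\Bigl(z_J-\sum_Tc_Tz_T\Bigr)^2=\mathbb E\Bigl(\chi_J(X)-\sum_Tc_T\chi_T(X)\Bigr)^2.\tag{3}$$
Gaussian conditional means are linear. Thus $\mathcal E_r(J)$ is the least mean squared error in approximating the parity $\chi_J(X)$ by a polynomial of degree at most $r$ in the indicators of $X$. The set $X$ is usually small, but ReLU gives its size a tail of exponent $3/2$. A polynomial fitted to the small sets must also remain controlled on the rare large ones.

## 3 What anchored profiles determine

### 3.1 Why higher order can be worse

**Theorem 1.** *Fix $r\ge1$. For ReLU, $G\ge G_0(r)$, and $|J|\ge G/2$,*
$$c_r\,\epsilon^{3/2}G^{2r-3/2}\le\mathcal A_r(J)\le C_r\,\epsilon^{3/2}G^{2r-3/2}.$$
*If the activation instead satisfies $\sum_jj^{2r}p_j<\infty$, then $\mathcal A_r(J)\le C_{r,\sigma}\,\epsilon^{r+1}$ for every $G$ and $J$.*

Normalized tanh and GELU satisfy the moment condition for every $r$, since all their derivatives are bounded. For them, each additional order gains a power of $\epsilon$ in the bound. For ReLU, it leaves the power unchanged and costs a factor of order $G^2$.

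### 3.2 The best use of the same measurements

A better rule can remove the divergence, but it cannot recover the output from low orders. Define
$$\Psi(t)=\min\{\epsilon,\ \epsilon^{3/2}t^{-1},\ \epsilon^{3/2}t^{-3}\}.$$

**Theorem 2.** *For ReLU, let $G\ge G_0$, $1\le r\le G/8$, $|J|\ge G/2$, and $\Lambda=\log(eG/r)$. For every $0<\epsilon\le1$,*
$$c\,\Psi\bigl(r\sqrt{\Lambda/G}\bigr)\le\mathcal E_r(J)\le C\,\Psi\bigl(r/\sqrt G\bigr).$$
*For $J=[G]$ and $\epsilon\le\epsilon_0(G)$, the lower bound holds with $\Lambda$ replaced by $1$.*

Returning the reference output has error of order $\epsilon$. Profiles of order up to $\sqrt{\epsilon G/\log G}$ improve on this by at most a constant factor. At fixed $\epsilon$, vanishing error requires $r/\sqrt{G/\log G}\to\infty$, and $r/\sqrt G\to\infty$ suffices.

The lower bound also holds when the rule sees order-$r$ profiles on a fixed finite pool of pairwise nonparallel unit inputs containing $x$. The constant $c$ then depends on the pool.

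## 4 Measurement and selection

### 4.1 Profiles away from the reference

**Theorem 3.** *For ReLU, let $G\ge G_0$ and let $1\le\ell\le\sqrt G$ be an integer. There is a fixed set of at most $(2G)^\ell$ allocations whose outputs predict every $z_J$ with mean squared error at most $C(\epsilon/\ell)^{3/2}$. Conversely, suppose a rule evaluates at most $(2G)^\ell$ allocations at $x$, possibly adaptively, and then predicts all outputs at $x$. Its mean squared error, averaged over $J\subseteq[G]$, is at least $c(\epsilon/\ell)^{3/2}$.*

For $\ell=1$, the construction is an additive fit on a Hadamard design $\mathcal D$:
$$\widehat z_J=\frac1{|\mathcal D|}\sum_{T\in\mathcal D}\bigl(1+G-2|T\oplus J|\bigr)z_T .$$
It uses fewer than twice as many evaluations as singleton profiling and removes the factor $\sqrt G$ in Theorem 1. Vanishing error at fixed precision still requires superpolynomially many evaluations at $x$, wherever they are placed.

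### 4.2 Scalar scoring can be best while output scoring is worst

Take the teacher as reference and use unclipped squared loss. By (3), the risk, scalar score, and output score are
$$\begin{aligned}
R(J)&=\mathbb E(z_J-z_\varnothing)^2=4\Pr(|X\cap J|\text{ is odd}),\\
R_{\rm sc}(J)&=\textstyle\sum_{g\in J}R(\{g\})=4\,\mathbb E|X\cap J|,\\
R_{\rm out}(J)&=\mathbb E(S_1[z](J)-z_\varnothing)^2=4\,\mathbb E|X\cap J|^2 .
\end{aligned}\tag{4}$$
These are also the limiting per-coordinate values when the number of independent readouts grows. They contain no calibration sampling error. Equation (4) gives $R\le R_{\rm sc}\le R_{\rm out}$, so the scalar score is always at least as close to the risk.

**Theorem 4.** *For ReLU with the teacher as reference, let $G$ be even and allow exactly the allocations with $|J|=G/2$.*

1. *The first half $J_-$ uniquely minimizes $R$, and the second half $J_+$ uniquely maximizes it. Their risks differ by at least $c\epsilon^{3/2}$. Scalar scoring selects $J_-$.*
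2. *Every minimizer $\widehat J$ of $R_{\rm out}$ satisfies*
$$\frac{R(\widehat J)-R(J_-)}{R(J_+)-R(J_-)}\ge1-C\epsilon^{-1/2}G^{-1/6}.$$
3. *If $G\ge6$ and $\epsilon\le\epsilon_0(G)$, then $\widehat J$ consists of blocks $1,2$ and the last $G/2-2$ blocks.*

The proof identifies the mechanism. To leading order, the perturbations from two blocks have a positive covariance proportional to the number of ReLU blocks downstream of both. Output scoring adds this covariance over all pairs and therefore favors late blocks. The true risk favors early ones.

## 5 Discussion

Activation flips change both the accuracy of the anchored formula and the information in its measurements. The first problem can be repaired by changing coefficients. The second requires much higher order or different profiles. It is a limit on predicting outputs; Theorem 4 shows that selection can remain easy.

The divergence is asymptotic. Equation (11) below gives $R_{\rm out}([G])=\frac{4(2-\sqrt2)}{9\pi}\epsilon^{3/2}\sqrt G+O(\epsilon)$. The leading term reaches $2\epsilon$ only when $\epsilon G$ is about 600. The selection error in Theorem 4(3), however, occurs with six blocks. None of this contradicts the gains measured in [1] on small trained networks with few outputs.

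The analysis takes width to infinity before depth. It covers two variance-preserving, data-independent candidates and squared error. Trained weights, GPTQ updates, and teacher KL remain outside it. We have not determined whether the logarithm in Theorem 2 is necessary at fixed $\epsilon$.

# Supplementary material

Throughout, $\alpha=1/G$, $\delta=\epsilon/G$, and $w_j=(j+1)^{-5/2}$. Convolution of laws on sets refers to $\oplus$.

## A The limit and its branching process

**The Gaussian limit.** This is the standard induction, applied jointly to all allocations and any finite set of unit inputs, with $K_0=\langle x,x'\rangle$. Collect the $i$th coordinates of all states after block $g$ in a vector $H_{g,i}$. The claim is that their empirical law converges in probability, in quadratic Wasserstein distance, to the centered Gaussian law with covariance $K_g$. It holds for $g=0$.

Given the preceding blocks, the rows of $n^{-1/2}q_b(W_g)\sigma(h_{g-1})$, collected over allocations and inputs, are independent, identically distributed, and centered. Their covariance converges to $(1-\epsilon\mathbf 1[g\in T])\kappa(K_{g-1}(T))$. The hypothesis gives $\max_i\|H_{g-1,i}\|^2/n\to0$, so Lindeberg's condition holds. The central limit theorem and the law of large numbers give the claim at $g$. The readout is conditionally Gaussian with the empirical covariance.

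**The ReLU kernel.** The arc-cosine formula [10] gives $p_0=1/\pi$, $\kappa(1)=\kappa'(1)=1$, and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Expanding $\kappa''$ shows that $p_{2j}\asymp w_j$. For $0\le\gamma\le1$, put
$$\psi(\gamma)=\kappa(1-\gamma)-1+\gamma=\int_0^\gamma\frac{\gamma-u}{\pi\sqrt{u(2-u)}}\,du,\qquad\beta=\frac{2\sqrt2}{3\pi}.$$
Then $\beta\gamma^{3/2}\le\psi(\gamma)\le\gamma^{3/2}$ and $\psi(\gamma)=\beta\gamma^{3/2}+O(\gamma^{5/2})$. With $\gamma_g=1-K_g(T)$ and $\eta_g=\epsilon\mathbf 1[g\in T]$, equation (2) becomes
$$\gamma_g=\gamma_{g-1}-\alpha\psi(\gamma_{g-1})+\alpha\eta_g\,\kappa(1-\gamma_{g-1}),\qquad\gamma_0=0.\tag{5}$$

Let $\nu_k$ be the law of the oddly marked set generated by one particle traversing blocks $k,\dots,1$. Put $\mu_k=\nu_k*\nu_k$. For given $k$, let $X_j$ be the $\oplus$-sum of the first $j$ terms of an independent sequence with law $\mu_k$, and define
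$$\|Q\|_k^2=\sum_{j\ge0}w_j\,\mathbb EQ(X_j)^2 .$$

**Lemma 5.** *For ReLU, the following hold.*

*(a) $\Pr(|X|\ge\ell)\le3(\epsilon/\ell)^{3/2}$ for every integer $\ell\ge2$.*

*(b) If $Y$ has law $\nu_k$ or $\mu_k$ and $g\le k$, then $\Pr(Y=\{g\})\ge\delta/(8\pi)$ and $\Pr(g\in Y)\le\delta$. For $T\subseteq[k]$,*
$$\delta|T|/(4\pi)\le1-\mathbb E\chi_T(Y)\le2\delta|T|.$$

*(c) If $G\ge4$, every real function $Q$ satisfies $\mathbb EQ(X)^2\ge c\min_{3G/4\le k<G}\|Q\|_k^2$.*

*Proof.* The mean offspring is one, so each block has $\delta/2$ marks in expectation. Their total $N$ satisfies $N\ge|X|$ and $\mathbb EN=\epsilon/2$.

For (a), let $0\le u\le1$. Conditioning on the first step shows that $1-\mathbb E(1-u)^N$ is the value $\gamma_G$ of (5) with every $\eta_g$ equal to $\eta=\epsilon u/2$. Since $1-\gamma\le\kappa(1-\gamma)\le1$, we have $\gamma_g\le\eta$ and then $\gamma_G\ge\eta-2\eta^{3/2}$. Therefore
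$$\mathbb E\bigl[(1-u)^N-1+uN\bigr]\le2\eta^{3/2}.$$
The integrand is nonnegative and nondecreasing in $N$. For $u=1/\ell$, it is at least $1/4$ when $N\ge\ell$. This proves (a).

For (b), the initial particle reaches block $g$ without branching with probability at least $(1-\alpha)^G\ge1/4$. It then has a marked, childless branching with probability $\delta/(2\pi)$. This gives the lower bound for $\nu_k$. The bound passes to $\mu_k$ because $\nu_k(\varnothing)\ge1/2$. Expected mark counts give $\Pr(g\in Y)\le\delta$. The last display follows from $1-\mathbb E\chi_T(Y)=2\Pr(|T\cap Y|\text{ is odd})$.

For (c), retain the events on which the first branching occurs at block $k+1$, is unmarked, and has $2j$ children. They are disjoint, so
$$\nu_G\ge\frac{\alpha}{8}\sum_{3G/4\le k<G}\ \sum_{j\ge0}p_{2j}\,\mu_k^{*j}.\qquad\square\tag{6}$$

## B Proof of Theorem 1

We have $\sum_{U\subseteq T}(-1)^{|T\setminus U|}\chi_U(X)=(-2)^{|T|}\mathbf 1[T\subseteq X]$. By (3),
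$$\mathcal A_r(J)=\mathbb E\,e_r(|X\cap J|)^2,\qquad e_r(\ell)=(-1)^\ell-\sum_{i\le r}(-2)^i\binom\ell i .$$
The function $e_r$ vanishes for $\ell\le r$ and satisfies $c_r\ell^{2r}-C_r\le e_r(\ell)^2\le C_r\ell^{2r}$.

For ReLU, summing Lemma 5(a) over dyadic ranges between $2$ and $G$ gives the upper bound. For the lower bound, take $k\ge3G/4$ and $j\ge G/\epsilon$. By Lemma 5(b), each $g\le k$ lies in $X_j$ with probability at least $(1-e^{-1/(4\pi)})/2$. Since $|J\cap[k]|\ge G/4$, Jensen's inequality gives $\mathbb E|X_j\cap J|^{2r}\ge(cG)^{2r}$. These indices have total weight $\sum_{j\ge G/\epsilon}w_j\ge c(\epsilon/G)^{3/2}$. Lemma 5(c) finishes the bound for $G\ge G_0(r)$.

For the other activations, put $D=\sum_jp_j(1+j)^{2r}$. Let $Y_g$ count branching events for a particle traversing $g$ blocks, and let $m_g=\mathbb EY_g^{2r}$. Conditioning on the first step and using convexity gives $m_g\le m_{g-1}+\alpha D(1+m_{g-1})$. Hence $m_G\le e^D$. Given $Y_G$, the mark count $N$ is binomial with parameter $\epsilon/2$, so
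$$\mathcal A_r(J)\le C_r\sum_{i=r+1}^{2r}\mathbb E\binom Ni=C_r\sum_{i=r+1}^{2r}(\epsilon/2)^i\,\mathbb E\binom{Y_G}i\le C_{r,\sigma}\epsilon^{r+1}.\qquad\square$$

## C The upper bound in Theorem 2

We approximate $\chi_J(X)$ by $P(|X\cap J|)$ with $\deg P\le r$. The choice $P=1$ has error at most $4\epsilon$ by Lemma 5(b).

The other choices use the degree-$d$ polynomial defined by
$$D_d(\sin^2\theta)=\frac{\sin(2d+1)\theta}{(2d+1)\sin\theta},\qquad D_d(u)=\sum_{i=0}^d\binom{d+i}{2i}\frac{(-4u)^i}{2i+1}.$$
For $0<u\le1$, these formulas give
$$|D_d(u)|\le\min\Bigl\{1,\frac1{(2d+1)\sqrt u}\Bigr\},\qquad D_d(-u)\ge1+\tfrac23d^2u.\tag{7}$$

**Orders $r\le\sqrt G$.** Take $P(\ell)=1-2\ell D_{r-1}((\ell-1)/G)$, which equals $(-1)^\ell$ at $0$ and $1$. Put $b=G/r^2$. For $2\le\ell\le G$, (7) bounds the squared error by $C\min\{\ell^2,b\ell\}$. By Lemma 5(a), the mean squared error is at most
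$$C\epsilon^{3/2}\sum_{i\ge1}2^{-3i/2}\min\{4^i,b2^i\}\le C\epsilon^{3/2}\sqrt b .$$
Monotonicity in $r$ also covers $G<r^2<242G$.

**Orders with $r^2\ge242G$.** Let $m$ be the largest even integer at most $r^2/(121G)$. Put $d=\lceil4\sqrt{G/m}\rceil$ and $H(\ell)=D_d((\ell-m)/G)^{2m}$. By (7), $H(i)\ge36^m$ for $0\le i\le m/2$, and $H(\ell)\le(2m/\ell)^m$ for $m<\ell\le G$.

Let $L_i$ be the Lagrange basis for the nodes $0,\dots,m$, and set
$$P(\ell)=\sum_{i=0}^{m/2}(-1)^iL_i(\ell)\frac{H(\ell)}{H(i)} .$$
Its degree is at most $m+2md\le11\sqrt{Gm}\le r$. It equals $(-1)^\ell$ for $\ell\le m/2$ and vanishes for $m/2<\ell\le m$. For $m<\ell\le G$, we have $\sum_i|L_i(\ell)|\le(2\ell)^m/m!\le(2e\ell/m)^m$, so $|P(\ell)|\le(4e/36)^m\le1$. The error is therefore at most $4\Pr(|X|>m/2)\le C\epsilon^{3/2}(\sqrt G/r)^3$. $\square$

## D The lower bound in Theorem 2

### D.1 An analytic test function

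Write $\zeta(\lambda)=(1+\lambda)/(1-\lambda)$.

**Lemma 6.** *Let $B$ be holomorphic near the closed right half-plane and real on the positive axis. Suppose $B(0)=1$ and $|B|,|B'|,|B''|\le1$ on that half-plane. For $s>0$, define*
$$V(\lambda)=\frac{1-\lambda}2\cdot\frac{B(s\zeta(\lambda))}{(1+s\zeta(\lambda))^3}=\sum_{j\ge0}v_j\lambda^j=\frac{1-\lambda}2+\sum_{j\ge0}f_j\lambda^j .$$
*Then $\sum_jf_j^2/w_j\le C(s^{1/2}+s^{3/2})$. The series converge absolutely for $|\lambda|\le1$, with $V(1)=0$ and $V(-1)=1$.*

*Proof.* The function $V$ is holomorphic in the unit disk and continuous on its closure. On the boundary, $\zeta(e^{i\theta})=iy$ with $y=\cot(\theta/2)$. Put $Y=\sqrt{1+y^2}$ and $\omega=(1+s|y|)^{-3}$. Then
$$|1-e^{i\theta}|=2/Y,\qquad|dy/d\theta|=Y^2/2,\qquad|d^2y/d\theta^2|\le Y^3/2.$$
At $u=isy$, the function $B(u)(1+u)^{-3}$ and its first two derivatives are $O(\omega)$. For $F(\theta)=V(e^{i\theta})-(1-e^{i\theta})/2$, the product and chain rules give
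$$|F|+|F'|\le C\bigl(\min\{1,s|y|\}+sY\omega\bigr),\qquad|F''|\le C\bigl(1+sY^2\omega+s^2Y^3\omega\bigr).$$
Both $V(e^{i\theta})$ and its first derivative tend to zero as $\theta\to0$. Thus $F$ is periodic and continuously differentiable, with bounded second derivative.

Integrate the squared bounds using $|d\theta|=2Y^{-2}|dy|$. Parseval's identity yields
$$\sum_j(j+1)^2f_j^2\le Cs,\qquad\sum_j(j+1)^4f_j^2\le C(s^{-1}+s^3).$$
Hölder's inequality with weights $3/4$ and $1/4$ gives the stated estimate. Cauchy–Schwarz gives absolute convergence. $\square$

### D.2 Reduction and a coefficient bound

By Lemma 5(c), it suffices to bound $\|Q\|_k^2$ from below for each $3G/4\le k<G$ and each residual
$$Q=\chi_J-\sum_{|T|\le r}c_T\chi_T .$$
Only subsets of $[k]$ occur in this norm. We may therefore replace $J$ by $J\cap[k]$, which has at least $G/4$ elements, and assume every $T\subseteq[k]$. Put $\Gamma(T)=1-\mathbb E\chi_T(X_1)=1-K_k(T)^2$. For $0<|T|\le r$, Lemma 5(b) gives
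$$\Gamma(T)\le2\delta r,\qquad\Gamma(J)\ge\frac\epsilon{16\pi},\qquad\Gamma(T\oplus J)\ge\frac\epsilon{32\pi}.\tag{8}$$

We may assume $\|Q\|_k^2\le\epsilon^{3/2}\sqrt G$, since otherwise both claimed lower bounds hold. For $j\ge8\pi G\log G/\epsilon$, Lemma 5(b) gives $0\le\mathbb E\chi_T(X_j)\le G^{-2|T|}$ for all $T\subseteq[k]$. These bounds sum to at most $1/2$ over nonempty $T$. By Fourier inversion, the law of $X_j$ dominates half the uniform law. Summing over these $j$ and applying Parseval's identity gives
$$\sum_Tc_T^2\le C(G\log G)^{3/2}\sqrt G\le G^3 .$$
There are at most $e^{r\Lambda}$ coefficients, and $r\Lambda\ge\log G$. Hence, uniformly in $\epsilon$,
$$\sum_T|c_T|\le e^{2r\Lambda}.\tag{9}$$

In the next two subsections, $t=r\sqrt{\Lambda/G}$ and $B(u)=e^{-u}$.

### D.3 Low orders

Suppose $t\le1/25$, and take $s=6\epsilon t^2$. Since $\mathbb E\chi_T(X_j)=(1-\Gamma(T))^j$,
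$$I:=\sum_jv_j\,\mathbb EQ(X_j)=V(1-\Gamma(J))-\sum_Tc_TV(1-\Gamma(T)).$$
By (8), $s\zeta(1-\Gamma(J))\le192\pi t^2\le1$. The first term is therefore at least $c\epsilon$.

The term $T=\varnothing$ vanishes. For the other $T$, we have $s\zeta(1-\Gamma(T))\ge s/(2\delta r)=3r\Lambda$, so $|V(1-\Gamma(T))|\le\epsilon e^{-3r\Lambda}$. By (9), their total contribution is at most $\epsilon/G$. Thus $I\ge c\epsilon$ for $G\ge G_0$.

On the other hand,
$$I=\tfrac12\mathbb E\bigl[Q(\varnothing)-Q(X_1)\bigr]+\sum_jf_j\,\mathbb EQ(X_j).$$
The first integrand vanishes unless $X_1\ne\varnothing$, an event of probability at most $\epsilon$. Cauchy–Schwarz and Lemma 6 give
$$I^2\le C(\epsilon+s^{1/2})\|Q\|_k^2\qquad(s\le2).\tag{10}$$
It follows that $\|Q\|_k^2\ge c\min\{\epsilon,\epsilon^{3/2}/t\}$.

### D.4 High orders

Suppose $t>1/25$. Call an increment of the walk $X_j$ *odd* if it meets $J$ in an odd number of elements. This has probability $a=\Gamma(J)/2\ge c\epsilon$. Let $\tau_i$ be the last time at which exactly $i$ odd increments have occurred. Then $\tau_i+1$ is a sum of $i+1$ geometric variables with mean $1/a$. Minkowski's inequality gives
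$$\mathbb E\,w_{\tau_i}^{-1}\le Ca^{-5/2}/w_i .$$

A time $j$ equals some $\tau_i$ exactly when the next increment is odd. Independence gives
$$\sum_i\mathbb E\bigl[w_{\tau_i}Q(X_{\tau_i})^2\bigr]=a\|Q\|_k^2 .$$
Applying Cauchy–Schwarz for each $i$, we obtain
$$\sum_iw_i\bigl(\mathbb EQ(X_{\tau_i})\bigr)^2\le Ca^{-3/2}\|Q\|_k^2 .$$

Let $e_T$ and $o_T$ be the contributions of even and odd increments to $\mathbb E\chi_T(X_1)$. They satisfy
$$e_T+o_T=1-\Gamma(T),\qquad e_T-o_T=1-\Gamma(T\oplus J),\qquad|e_T|\le1-a .$$
Summing over the lengths of the $i+1$ runs of even increments gives
$$\mathbb E\chi_T(X_{\tau_i})=\frac{a\,o_T^{\,i}}{(1-e_T)^{i+1}}=\theta_T\lambda_T^i,\qquad\lambda_T=\frac{\Gamma(T\oplus J)-\Gamma(T)}{\Gamma(T\oplus J)+\Gamma(T)},$$
where $\theta_T=a/(1-e_T)\in(0,1]$. In particular, $\lambda_\varnothing=1$, $\lambda_J=-1$, and $\theta_J=1$.

For $0<|T|\le r$, (8) gives $\zeta(\lambda_T)=\Gamma(T\oplus J)/\Gamma(T)\ge G/(64\pi r)$. Take $s=192\pi t^2$. Then $|V(\lambda_T)|\le e^{-3r\Lambda}$, and (9) implies
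$$\sum_iv_i\,\mathbb EQ(X_{\tau_i})=1-\sum_Tc_T\theta_TV(\lambda_T)\ge\tfrac12 .$$
Lemma 6 gives $\sum_iv_i^2/w_i\le Ct^3$. A final application of Cauchy–Schwarz yields $\|Q\|_k^2\ge c\epsilon^{3/2}t^{-3}$. Together with Section D.3, this proves the general lower bound.

### D.5 Removing the logarithm at small noise

Let the original target be $[G]$, so its restriction is $[k]$. As $\epsilon\to0$ at fixed $G$, equation (5) gives $\Gamma(T)/(2\delta)\to|T|$. Use
$$B(u)=\prod_{i=1}^r\frac{b_i-u}{b_i+u},\qquad b_i>0,\qquad\sum_i\frac2{b_i}=1 .$$
On the right half-plane, factor $i$ and its first two derivatives are bounded by $1$, $2/b_i$, and $(2/b_i)^2$. Hence Lemma 6 applies.

If $r\le\sqrt G$, repeat Section D.3 with $s=\delta r(r+1)$ and $b_i=r(r+1)/i$. For $0<|T|\le r$, the argument $s\zeta(1-\Gamma(T))$ tends to the zero $b_{|T|}$. By (9), these terms contribute $o(\epsilon)$ to $I$. For the target, the argument tends to $r(r+1)/k\le3$, where
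$$B=\prod_{i\le r}\frac{k-i}{k+i}\ge c .$$
Thus $I\ge c\epsilon$ for $\epsilon\le\epsilon_0(G)$, and (10) gives the claim.

If $r>\sqrt G$, repeat Section D.4 with $s=\sum_{i\le r}2i/(k-i)\asymp r^2/G$ and $b_i=s(k-i)/i$. Now $s\zeta(\lambda_T)\to b_{|T|}$ for $0<|T|\le r$. The sum over $T$ again tends to zero by (9), so $\|Q\|_k^2\ge c\epsilon^{3/2}s^{-3/2}$. $\square$

### D.6 A fixed calibration pool

Let $Z$ count the particles that reach the input. Starting (2) from $\langle x,x'\rangle$ gives
$$\mathbb Ez_J(x)z_{J'}(x')=\mathbb E\bigl[\langle x,x'\rangle^Z\chi_{J\oplus J'}(X)\bigr].$$
A linear rule therefore has error $\mathbb E\sum_{x,x'}\langle x,x'\rangle^ZQ_x(X)Q_{x'}(X)$. At the target input, $Q_x$ is a residual $Q$ as in Section D.2.

The matrix $(\langle x,x'\rangle^Z)$ is positive semidefinite. For a pairwise nonparallel pool, it dominates half the identity whenever $Z\ge2m$, where $m$ depends only on the pool. The error is thus at least $\frac12\mathbb E[Q(X)^2\mathbf 1[Z\ge2m]]$.

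In the proof of (6), require $2j+2m$ children, of which the last $2m$ never branch. This forces $Z\ge2m$ and replaces $p_{2j}$ by $16^{-m}p_{2j+2m}\ge c_mw_j$. The bounds on $\|Q\|_k$ now apply unchanged. $\square$

## E Proof of Theorem 3

**Construction.** A shortened binary BCH code $\mathcal C$ of length $G$ has minimum distance at least $2\ell+1$ and codimension at most $\ell\lceil\log_2(G+1)\rceil$ [21]. Measure its dual $\mathcal D$, which has at most $(2G)^\ell$ elements. The characters $\chi_T$ with $T\in\mathcal D$ span all functions constant on cosets of $\mathcal C$.

Each coset contains at most one set $A$ of size at most $\ell$. Assign the coset the value $\chi_J(A)$ if such a set exists, and zero otherwise. This function is bounded by one and equals $\chi_J(X)$ whenever $|X|\le\ell$. By (3) and Lemma 5(a), its error is at most $4\Pr(|X|>\ell)\le C(\epsilon/\ell)^{3/2}$.

**Lower bound.** Given an adaptive transcript, the conditional covariance of a Gaussian process is that of the fixed design consisting of the queried points. It therefore suffices to treat a fixed design of size at most $M=(2G)^\ell$.

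Let $(\phi_i)$ be an orthonormal basis for the span of its characters in $L^2(\nu_G)$. Put $u(A)=\nu_G(A)\sum_i\phi_i(A)^2$. These are the diagonal entries of an orthogonal projection, so $0\le u\le1$ and $\sum_Au(A)\le M$. By Parseval's identity, the optimal error averaged over $J$ is
$$1-\sum_A\nu_G(A)u(A)\ge\Pr(X\notin\mathcal B),$$
where $\mathcal B$ consists of the $M$ heaviest atoms of $\nu_G$.

Fix $3G/4\le k<G$. By Lemma 5(b), $\mu_k$ contains the uniform law on singletons of $[k]$ as a mixture component of weight at least $c\epsilon$. For $j\ge C\ell/\epsilon$, at least $6\ell$ increments of $X_j$ come from this component with probability at least $1/2$.

By Fourier inversion, every atom of the $\oplus$-sum of $6\ell$ uniform singletons is bounded by the $6\ell$th moment of an average of $k$ independent signs. That moment is at most
$$(6\ell/k)^{3\ell}\le(8/\sqrt G)^{3\ell}\le1/(2M).$$
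Further convolution cannot increase the largest atom. Hence $\Pr(X_j\notin\mathcal B)\ge1/4$ for these $j$. Their weights sum to at least $c(\epsilon/\ell)^{3/2}$, and Lemma 5(c) completes the proof. $\square$

## F Proof of Theorem 4

**The true ordering.** A reference block applies $U_0(\gamma)=\gamma-\alpha\psi(\gamma)$ in (5). A low-bit block applies $U_1(\gamma)=U_0(\gamma)+\delta\kappa(1-\gamma)$. Both are strictly increasing maps of $[0,1]$ into itself. Also $U_0(\gamma)\le\gamma$ and $U_0'<1$ on $(0,1]$. Therefore
$$U_0(U_1(\gamma))<U_0(U_0(\gamma))+\delta\kappa(1-\gamma)\le U_1(U_0(\gamma)).$$
Exchanging a low-bit block with a reference block immediately before it thus strictly lowers $R=2\gamma_G$. This identifies $J_-$ and $J_+$. It also shows that $R(\{g\})$ increases strictly with $g$, so scalar scoring selects $J_-$.

Both halves reach the value $U_1^{G/2}(0)$ after their last low-bit block. For $J_-$, another $G/2$ applications of $U_0$ follow. During these steps, $\gamma\ge\epsilon/(8\pi)$ by Lemma 5(b). Each subtracts at least $c\alpha\epsilon^{3/2}$, proving part 1.

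**The output score.** For $|T|\le2$, equation (5) first gives $\gamma_k(T)=\delta|T\cap[k]|+O(\delta^{3/2})$. Substituting this back gives
$$\gamma_G(T)=\delta|T|-\alpha\beta\delta^{3/2}\sum_{k=0}^{G-1}|T\cap[k]|^{3/2}+O(\delta^2).$$
The perturbation $z_{\{g\}}-z_\varnothing$ has variance $2\gamma_G(\{g\})=2\delta-2\beta\delta^{3/2}(1-g/G)+O(\delta^2)$. For $g<h$, two such perturbations have covariance
$$\gamma_G(\{g\})+\gamma_G(\{h\})-\gamma_G(\{g,h\})=\beta(2^{3/2}-2)\delta^{3/2}(1-h/G)+O(\delta^2).$$
For any $J=\{g_1<\dots<g_m\}$, summation yields
$$R_{\rm out}(J)=2m\delta+2\beta\delta^{3/2}\sum_{i=1}^ma_i\Bigl(1-\frac{g_i}G\Bigr)+O(\epsilon^2),\qquad a_i=(2^{3/2}-2)(i-1)-1.\tag{11}$$
Here $-1\le a_1<a_2<0$, and $a_i\ge i/5$ for $i\ge3$. The sum is uniquely minimized by placing the first two blocks as early as possible and the rest as late as possible. At fixed $G$, the remainder is negligible as $\epsilon\to0$. This proves part 3.

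For part 2, write $\widehat J=\{g_1<\dots<g_{G/2}\}$ and $d_i=G/2+i-g_i\in[0,G/2]$. Since $R_{\rm out}(\widehat J)\le R_{\rm out}(J_+)$, equation (11) gives $\sum_ia_id_i\le CG^{5/2}$. If $\widehat J$ has $u$ elements in the first half, then $d_i\ge u$ for $i\le u$. Consequently
$$\frac u5\sum_{i=3}^ui\le CG^{5/2}+G,$$
so $u\le CG^{5/6}$. By (4) and Lemma 5(b),
$$R(J_+)-R(\widehat J)\le4\Pr\bigl(X\cap(\widehat J\oplus J_+)\ne\varnothing\bigr)\le8\delta u\le C\epsilon G^{-1/6}.$$
Dividing by the gap in part 1 completes the proof. $\square$
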